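\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}

\newcommand{\vtra}{v^{\mathrm{LP}}_{\mathrm{tra}}}
\newcommand{\vmat}{v^{\mathrm{LP}}_{\mathrm{mat}}}
\newcommand{\vper}{v^{\mathrm{LP}}_{\mathrm{per}}}
\newcommand{\vip}{v^{\mathrm{IP}}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kdown}{\lfloor k/2\rfloor}
\newcommand{\kup}{\lceil k/2\rceil}
\newcommand{\cS}{\mathcal{S}}

\title{Strength and Complexity of the Permutation Formulation\\
for Phased Round Robin Tournaments}
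\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a phased double round robin tournament, two teams meet once in each half of
the season and once at each venue. We ask how much an integer programming
formulation gains by enforcing these rules on the schedule of each individual
team, as the permutation formulation does. In a single round robin it gains
nothing. We show that in the phased format it gains up to $\Delta/4$ per game
over both the traditional and the matching formulation, where $\Delta$ is the
largest change in cost caused by reversing the venue of a game. The constant
$1/4$ is best possible. Moreover, unless $\mathrm{P}=\mathrm{NP}$, no lower
bound computable in polynomial time stays within a smaller constant of the
permutation bound. This disproves two claims of van Doornmalen, Hojny, Lambers,
and Spieksma. We determine the exact constant, which is again the exact
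threshold of tractability, for every number of phases.
\end{abstract}

\section{Introduction}

Many sports leagues split their season into parts, let each pair of teams meet
once per part, and require the two teams to share the hosting evenly. With two
parts, this is a standard format of European football; see Goossens and
Spieksma~\cite{GS}. Schedules for such leagues are often computed by integer
programming, so it matters which formulation has the best linear relaxation.

The traditional formulation, studied by Trick~\cite{Trick} and by Briskorn and
Drexl~\cite{BD}, has a variable for each match and round. Van Doornmalen
et al.~\cite{DHLS} introduce two alternatives. The \emph{matching formulation}
has a variable for each way to fill a round, and the \emph{permutation
formulation} has a variable for each schedule of a single team. For the single
round robin, they prove that all three relaxations are solvable in polynomial
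time, that the permutation bound equals the traditional bound, and that the
matching formulation is the strongest once there are six teams. They claim
without proof \cite[Section~5]{DHLS} that polynomial solvability and the
dominance of the matching formulation extend to phased $k$-round robin
tournaments with home and away games.

In this paper, we ask what the schedules of single teams reveal about the cost
of a phased tournament, and how much of this can be extracted efficiently. Both
questions have an exact answer. Suppose that reversing the venue of a game
changes its cost by at most $\Delta$, while the costs are otherwise arbitrary.
We give explicit constants $\gamma_1=0$, $\gamma_2=\frac14$, $\gamma_3=\frac19$,
$\gamma_4=\frac3{16},\dots$ such that the permutation bound exceeds the
traditional bound by at most $\gamma_k\Delta$ per game. For every $k\ge2$, this
difference is attained asymptotically, on instances where the permutation bound
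is exact and the matching formulation closes none of the gap. We then prove that
the matching formulation shares this weakness with all efficient methods. Unless
$\mathrm P=\mathrm{NP}$, no polynomial-time lower bound is always within
$\gamma\Delta$ per game of the permutation bound, for any $\gamma<\gamma_k$. In
particular, the two claims of~\cite{DHLS} that concern the permutation
formulation fail: it is not dominated, and its relaxation is NP-hard.

Finding a cheapest schedule for a whole tournament is known to be NP-hard; see
Briskorn et al.~\cite{BDS}. This says nothing about a single team, whose problem
in a single round robin is an assignment problem. Easton et al.~\cite{ENT} use
team schedules as columns for the traveling tournament problem, where travel
costs make pricing a routing problem. In our setting, the costs are additive over
games, and the difficulty comes from coupling $k$ assignment problems through
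the venues. Fischer et al.~\cite{FHLW} prove hardness for a different coupling,
in which two assignments must share many edges. To our knowledge, neither the gap
nor the hardness studied here has been established before, for any positive
constant.

Our proofs borrow several ideas. Rounding independently and then resolving
conflicts at random is in the spirit of Feige and Vondr\'ak~\cite{FV}. The outer
layer of our reduction follows Feige's multi-prover reduction for set
cover~\cite{Feige}. Its inner layer is a gadget that lets an assignment problem
choose among arbitrary prescribed patterns. The gadget uses the fact that
circulations in a periodic graph have zero displacement, as in Kosaraju and
Sullivan~\cite{KS}, and an averaging over large boxes suggested by an argument of
Godefroy and Kalton~\cite{GK}.

The remainder is structured as follows. Section~\ref{sec:models} states the
problem and the formulations. Section~\ref{sec:strength} compares the three
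bounds and ends with Theorem~\ref{th:strength}. Section~\ref{sec:complexity}
proves the hardness result, Theorem~\ref{th:hard}. Section~\ref{sec:conclusion}
contains open questions.

\section{Problem definition and formulations}
\label{sec:models}

We write $[t]=\{1,\dots,t\}$. Let $T$ be a set of $n\ge4$ teams, with $n$ even,
and let $k\ge1$. The set $R$ of rounds is divided into \emph{parts}
$R_1,\dots,R_k$ of $n-1$ rounds each. A \emph{match} is an ordered pair $(i,j)$
of distinct teams, of which $i$ is the host. The set of matches is $\mathcal M$.

\begin{problem}[$k$RR-PH-HA \cite{DHLS}]
\label{prob:main}
Given integral costs $c_{m,r}$ for $m\in\mathcal M$ and $r\in R$, assign matches
to rounds at minimum total cost, such that each team plays once per round, each
pair of teams meets once per part, and each match is played $\kdown$ or $\kup$
times.
\end{problem}

We denote the optimal value by $\vip$. The number of games and the
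\emph{venue sensitivity} of an instance are
\[
g=k\binom n2
\qquad\text{and}\qquad
\Delta=\max_{(i,j)\in\mathcal M,\ r\in R}\bigl|c_{(i,j),r}-c_{(j,i),r}\bigr|.
\]
Note that $\Delta$ does not limit how strongly costs depend on the round. For
instance, a large penalty that keeps two teams from meeting in some round does
not affect $\Delta$.

We state the three formulations through their linear relaxations. For even $k$,
they are those of \cite[Section~5]{DHLS}. We also allow odd $k$.

\subsection{The traditional formulation}

The variable $x_{m,r}$ indicates that match $m$ is played in round $r$. The value
$\vtra$ is the minimum of $\sum_{m,r}c_{m,r}x_{m,r}$ over all $x\ge0$ with
\begin{align}
\kdown\le\sum_{r\in R}x_{m,r}&\le\kup, && m\in\mathcal M,
\tag{T1}\label{T1}\\
\sum_{r\in R_\ell}\bigl(x_{(i,j),r}+x_{(j,i),r}\bigr)&=1,
&& (i,j)\in\mathcal M,\ \ell\in[k],
\tag{T2}\label{T2}\\
\sum_{j\ne i}\bigl(x_{(i,j),r}+x_{(j,i),r}\bigr)&=1, && i\in T,\ r\in R.
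\tag{T3}\label{T3}
\end{align}

\subsection{The matching formulation}

There is a variable $y_{M,r}\ge0$ for each oriented perfect matching $M$ of the
teams and each round $r$. We require that $\sum_M y_{M,r}=1$ for each $r$, and
that $x_{m,r}=\sum_{M\ni m}y_{M,r}$ satisfies \eqref{T1} and \eqref{T2}. The
minimum cost of such an $x$ is $\vmat$. As \eqref{T3} holds automatically, we
have $\vtra\le\vmat\le\vip$.

\subsection{The permutation formulation}

A \emph{team schedule} $\pi$ of team $i$ specifies, for each round $r$, a match
$\pi_r$ involving $i$. Each opponent must be met once per part, and must be
hosted $\kdown$ or $\kup$ times. Let $\Pi^{-i}$ be the set of these schedules,
and let $e_{i,\pi}=\sum_r c_{\pi_r,r}$. The value $\vper$ is the minimum of
$\frac12\sum_{i,\pi}e_{i,\pi}z_{i,\pi}$ over all $z\ge0$ with
\begin{align}
\sum_{\pi\in\Pi^{-i}}z_{i,\pi}&=1, && i\in T,
\tag{P1}\label{P1}\\
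\sum_{\pi\in\Pi^{-i}:\,\pi_r=(i,j)}z_{i,\pi}
&=\sum_{\pi\in\Pi^{-j}:\,\pi_r=(i,j)}z_{j,\pi},
&& (i,j)\in\mathcal M,\ r\in R.
\tag{P2}\label{P2}
\end{align}
If $x_{(i,j),r}$ is the common value in \eqref{P2}, then $x$ satisfies
\eqref{T1}--\eqref{T3} and has the same cost as $z$. Hence
$\vtra\le\vper\le\vip$.

\begin{remark}
\label{rem:reading}
In~\cite{DHLS}, this model is described in words: the sets $\Pi^{-i}$ are
redefined, and no constraints are added. The hosting condition must therefore be
part of the definition of $\Pi^{-i}$, since otherwise the model does not describe
Problem~\ref{prob:main}. One could instead drop it from $\Pi^{-i}$ and add
\eqref{T1} explicitly. That gives a different model, whose bound is just $\vtra$,
by the first step in the proof of Lemma~\ref{lem:upper}.
\end{remark}

\section{Comparing the strength of the formulations}
\label{sec:strength}

As in~\cite{DHLS}, one formulation is \emph{stronger} than another if its bound
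is never smaller and sometimes larger. Two formulations are \emph{incomparable}
if each has the larger bound on some instance. The following constants measure
the differences.

\begin{definition}
A vector $w\in\{\pm1\}^k$ is \emph{balanced} if $\kdown$ or $\kup$ of its entries
are $+1$. Its \emph{imbalance}
$\beta(w)=\bigl\lfloor\frac12|w_1+\dots+w_k|\bigr\rfloor$ is the least number of
sign changes that make it balanced. Let $p=\kup/k$, and let $W\in\{\pm1\}^k$ have
independent entries, each equal to $+1$ with probability $p$. We define
\[
\gamma_k=\frac1k\,\E\,\beta(W).
\]
\end{definition}

We have $\gamma_1=0$ and $0<\gamma_k\le\frac12$ for $k\ge2$. For even $k$, the
formula for the mean deviation of the binomial distribution gives
$\gamma_k=2^{-k-1}\binom{k}{k/2}$.

\subsection{An upper bound}

\begin{lemma}
\label{lem:upper}
Every instance satisfies $\vper\le\vtra+\gamma_k\Delta g$.
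\end{lemma}

\begin{proof}
Let $x$ be an optimal solution of the traditional relaxation. For each team $i$,
we construct a random team schedule in two steps.

First, for each part $\ell$, the matrix with entries
$X_{j,r}=x_{(i,j),r}+x_{(j,i),r}$, where $j\neq i$ and $r\in R_\ell$, is doubly
stochastic. By Birkhoff's theorem, there is a random bijection from opponents to
$R_\ell$ that sends $j$ to $r$ with probability $X_{j,r}$. If $j$ is sent to $r$,
let $i$ be the host with probability $x_{(i,j),r}/X_{j,r}$. We do this
independently for all parts.

Second, for each opponent $j$, let $w\in\{\pm1\}^k$ have entry $+1$ for the parts
in which $i$ hosts $j$. If $w$ is not balanced, consider the games between $i$
and $j$ at the venue that is used more often. Choose $\beta(w)$ of them uniformly
at random and reverse their venue. The result belongs to $\Pi^{-i}$, and we let
$z_{i,\pi}$ be the probability that it equals $\pi$.

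Clearly \eqref{P1} holds. To verify \eqref{P2}, fix two teams $i$ and $j$. After
the first step, their $k$ games are independent, and the game of part $\ell$ is
match $m\in\{(i,j),(j,i)\}$ in round $r\in R_\ell$ with probability $x_{m,r}$.
This joint distribution is the same in the construction for $i$ and in that for
$j$. The second step depends only on these $k$ games and treats the two teams
symmetrically. Hence the distributions still agree afterwards, which gives
\eqref{P2}.

It follows that the cost of $z$ exceeds that of $x$ by at most
$\Delta\,\E\,\beta(w)$ for each pair of teams. It remains to show that
$\E\,\beta(w)\le k\gamma_k$. We have $\beta(w)=f(Y)$, where $Y$ is the number of
entries $+1$ and $f$ is the distance to the interval $[\kdown,\kup]$. The
variable $Y$ is a sum of $k$ independent Bernoulli variables, and by \eqref{T1}
its mean is $kq$ with $1-p\le q\le p$. Hoeffding~\cite[Theorem~3]{Hoeffding}
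proved that, among such sums with a given mean, the binomial one maximizes the
expectation of every convex function. Thus
\[
\E f(Y)\le\Phi(q):=\sum_{t=0}^k\binom kt q^t(1-q)^{k-t}f(t).
\]
The function $\Phi$ is convex on $[0,1]$, because $\Phi''$ is a non-negative
combination of second differences of $f$. Also $\Phi(1-p)=\Phi(p)$, because
$f(t)=f(k-t)$. Hence $\Phi(q)\le\Phi(p)=k\gamma_k$.
\end{proof}

For $k=1$, this is the equivalence proved in \cite[Lemma~3.2]{DHLS}.

\subsection{Instances built from directed graphs}

We obtain our instances from a problem for a single team. Let $J$ be a set of
$n-1$ \emph{opponents}, with costs $a(j,s,r)$ for $j\in J$, a \emph{venue}
$s\in\{\pm1\}$, and $r\in R$. A \emph{draft} consists of bijections
$\rho_\ell\colon J\to R_\ell$ for $\ell\in[k]$ and vectors $b_j\in\{\pm1\}^k$ for
$j\in J$. Its cost is $\sum_{j,\ell}a(j,b_{j,\ell},\rho_\ell(j))$. A draft is
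\emph{balanced} if every $b_j$ is balanced.

\begin{problem}[Single team]
\label{prob:single}
Given $a$, find the minimum cost $\opt(a)$ of a balanced draft.
\end{problem}

This is the pricing problem of the permutation formulation. We turn it into a
tournament in which every team faces the same problem. Partition the edges of the
complete graph on $T$ into perfect matchings $F_j$, $j\in J$. Let $F_j^{+1}$ be
any orientation of $F_j$, and let $F_j^{-1}$ be its reverse. The instance $I(a)$
has costs
\[
c_{m,r}=a(j,s,r)\qquad\text{for } m\in F_j^s .
\]
We call a random vector in $\{\pm1\}^k$ \emph{balanced on average} if its
expected number of entries $+1$ lies in $[\kdown,\kup]$.

\begin{lemma}
\label{lem:lift}
The instance $I(a)$ satisfies $\vper=\vip=\frac n2\opt(a)$. If $a\ge0$ and there
is a random draft of cost zero in which each $b_j$ is balanced on average, then
$\vtra=\vmat=0$.
\end{lemma}

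\begin{proof}
Each team $i$ occurs in exactly one match of each $F_j^s$. This gives a
cost-preserving bijection between balanced drafts and $\Pi^{-i}$. Hence
$e_{i,\pi}\ge\opt(a)$ for all $i$ and $\pi$, and \eqref{P1} yields
$\vper\ge\frac n2\opt(a)$.

Conversely, given a draft, play the matching $F_j^{b_{j,\ell}}$ in round
$\rho_\ell(j)$. This costs $\frac n2$ times the cost of the draft, and each part
is a single round robin. For a balanced draft, the result is a feasible schedule,
so $\vip\le\frac n2\opt(a)$. For a random draft as in the statement, let
$y_{M,r}$ be the probability that $M$ is played in round $r$. Then \eqref{T2}
holds for every outcome and \eqref{T1} holds in expectation. So $y$ is feasible
and has cost zero.
\end{proof}

Next, we describe the costs $a$ that we use. A \emph{digraph system} consists of
\begin{itemize}
\item loopless directed graphs $D_1,\dots,D_k$, each with arc set $J$, and
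\item a set $J_0\subseteq J$, with signs $\sigma_{j,\ell}\in\{\pm1\}$ for
$j\in J_0$ and $\ell\in[k]$.
\end{itemize}
Distribute the rounds of $R_\ell$ over the nodes of $D_\ell$, giving each node as
many rounds as it has outgoing arcs. A round $r\in R_\ell$ is \emph{admissible}
for $j$ if it lies at the tail or at the head of $j$ in $D_\ell$. For $j\in J_0$,
the \emph{preferred venue} is $\sigma_{j,\ell}$ at the tail and
$-\sigma_{j,\ell}$ at the head. We set
\[
a(j,s,r)=
\begin{cases}
k|J|, & \text{if $r$ is not admissible for $j$,}\\
1, & \text{if $r$ is admissible, $j\in J_0$, and $s$ is not the preferred venue,}\\
0, & \text{otherwise.}
\end{cases}
\]
If $J_0\ne\emptyset$, then $I(a)$ has $\Delta=1$.

An arc set is \emph{Eulerian} if each node has as many incoming as outgoing arcs
in it; connectivity is not required. A \emph{configuration} is a tuple
$C=(C_1,\dots,C_k)$ in which $C_\ell$ is Eulerian in $D_\ell$. For $j\in J_0$, it
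defines a vector $w_j(C)\in\{\pm1\}^k$, whose $\ell$-th entry is
$\sigma_{j,\ell}$ if $j\notin C_\ell$ and $-\sigma_{j,\ell}$ if $j\in C_\ell$.

\begin{lemma}
\label{lem:euler}
The instance of a digraph system satisfies
\[
\vper=\vip=\frac n2\,\min_C\sum_{j\in J_0}\beta\bigl(w_j(C)\bigr).
\]
If there is a random configuration $C$ for which each $w_j(C)$, $j\in J_0$, is
balanced on average, then $\vtra=\vmat=0$.
\end{lemma}

\begin{proof}
Let $C_\ell\subseteq J$. Send the opponents in $C_\ell$ to their heads and all
others to their tails. The number of opponents that a node receives is its
outdegree, plus its number of incoming arcs in $C_\ell$, minus its number of
outgoing arcs in $C_\ell$. This equals the number of rounds at every node if and
only if $C_\ell$ is Eulerian. Thus every draft that uses only admissible rounds
defines a configuration $C$, and every configuration arises in this way.

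Fix the bijections of such a draft. An opponent $j\in J_0$ then pays the number
of entries in which $b_j$ differs from $w_j(C)$, and other opponents pay nothing.
The cheapest balanced choice therefore costs
$\sum_{j\in J_0}\beta(w_j(C))$. This is less than $k|J|$, and the empty
configuration exists, so optimal drafts use only admissible rounds. Moreover,
taking $b_j=w_j(C)$ for $j\in J_0$, and any balanced $b_j$ otherwise, gives a
draft of cost zero. Both statements now follow from Lemma~\ref{lem:lift}.
\end{proof}

An arc is \emph{isolated} if it shares no node with another arc. Such an arc lies
in no Eulerian set, so we can use isolated arcs outside $J_0$ to adjust the size
of $J$.

\subsection{Separating the formulations}

\begin{lemma}
\label{lem:small}
For every even $k$ and every even $n\ge4$, there is an instance with
$\vtra=\vmat=0$ and $\vper\ge\frac n2$.
\end{lemma}

\begin{proof}
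Let $J_0=\{j_1,j_2\}$. In each $D_\ell$, these two arcs form a directed cycle,
and all other arcs are isolated. Let all signs be $+1$, except for
$\sigma_{j_2,k}=-1$. In every configuration, $w_{j_1}$ and $w_{j_2}$ differ in
exactly one entry. As $k$ is even, they are not both balanced. On the other hand,
take all cycles with probability $\frac12$, and no cycle otherwise. Then both
vectors are balanced on average, and Lemma~\ref{lem:euler} applies.
\end{proof}

\begin{example}
Let $n=4$ and $k=2$. Give cost $0$ to the matches in the following table, in the
rounds shown, and a positive cost to everything else.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
round & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
first matching  & $(1,2)$ & $(1,3)$ & $(1,4)$ & $(1,2)$ & $(3,1)$ & $(4,1)$\\
                & $(3,4)$ & $(2,4)$ & $(2,3)$ & $(3,4)$ & $(4,2)$ & $(3,2)$\\
\midrule
second matching & $(3,1)$ & $(2,1)$ & $(1,4)$ & $(1,3)$ & $(2,1)$ & $(4,1)$\\
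                & $(4,2)$ & $(4,3)$ & $(2,3)$ & $(2,4)$ & $(4,3)$ & $(3,2)$\\
\bottomrule
\end{tabular}
\end{center}
Averaging the two matchings of each round shows that $\vmat=0$. However, team~1
has no team schedule of cost zero. In the first part it would host both of the
teams 2 and 3 or neither, and in the second part it would host exactly one of
them.
\end{example}

A larger system shows that Lemma~\ref{lem:upper} is tight.

\begin{lemma}
\label{lem:tight}
For every $k\ge2$ and every even $n>k^k$, there is an instance with $\Delta=1$,
\[
\vtra=\vmat=0,
\qquad\text{and}\qquad
\vper=\vip>\Bigl(1-\frac{k^k}{n-1}\Bigr)\gamma_k\,g .
\]
\end{lemma}

\begin{proof}
Let $t=\lfloor (n-1)/k^k\rfloor$ and $J_0=[k]^k\times[t]$, and let all other arcs
be isolated. In $D_\ell$, the arcs of $J_0$ form $k$ internally disjoint directed
paths between two nodes $u$ and $u'$. Path number $h$ consists of the arcs whose
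$\ell$-th coordinate is $h$. The first $\kup$ paths run from $u$ to $u'$, and
their arcs have sign $+1$. The other paths run from $u'$ to $u$, and their arcs
have sign $-1$.

The Eulerian sets of $D_\ell$ are the unions of equally many paths in the two
directions. Consequently, in every configuration, the $\ell$-th entry of $w_j$ is
constant on each path and equals $+1$ on exactly $\kup$ paths. Every set of
$\kup$ paths can occur.

Fix a configuration $C$ and choose $j\in J_0$ uniformly. The coordinates of $j$
are independent, so $w_j(C)$ has the distribution of $W$. By
Lemma~\ref{lem:euler},
\[
\vper=\vip=\frac n2\,|J_0|\,k\gamma_k=\frac{tk^k}{n-1}\,\gamma_k\,g .
\]
Now fix $j$ and choose the $\kup$ paths uniformly in each part. Each entry of
$w_j$ is $+1$ with probability $p$, so $w_j$ is balanced on average. Hence
$\vtra=\vmat=0$.
\end{proof}

The opposite comparison follows from the arguments of
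\cite[Lemmata~3.3 and~3.4]{DHLS}, which we adapt for completeness.

\begin{lemma}
\label{lem:reverse}
Let $k\ge1$. For every even $n\ge6$, there is an instance with $\vper=0$ and
$\vmat\ge2$. For $n=4$, every instance has $\vmat=\vtra$.
\end{lemma}

\begin{proof}
For $n\ge6$, let $P$ be the edge set of a triangle and of a cycle through the
other $n-3$ teams. Charge $1$ for a pair outside $P$ that meets in one of the
first two rounds of $R_1$, at either venue, and $0$ otherwise. Every perfect
matching has an edge leaving the triangle, so $\vmat\ge2$. Now give each pair in
$P$ the value $\frac12$ in these two rounds, and each other pair the value
$\frac1{n-3}$ in the remaining rounds of $R_1$. In all other parts, give every
pair the value $\frac1{n-1}$ in every round. Splitting each value equally between
the two venues shows that $\vtra=0$. Since $\Delta=0$, Lemma~\ref{lem:upper}
gives $\vper=0$.

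For $n=4$, add the equations \eqref{T3} of two teams and subtract those of the
other two. This shows that complementary pairs have the same total value in each
round. These values therefore form a probability distribution on the three
perfect matchings. Orienting the edges independently, in proportion to $x$,
produces a solution $y$ that induces $x$.
\end{proof}

Lemmata~\ref{lem:upper}, \ref{lem:small}, \ref{lem:tight},
and~\ref{lem:reverse} together give the following comparison.

\begin{theorem}
\label{th:strength}
Let $k\ge2$. Over all instances with $\Delta>0$,
\[
\sup\frac{\vper-\vtra}{\Delta g}=\sup\frac{\vper-\vmat}{\Delta g}=\gamma_k .
\]
Furthermore, fix $n$ and suppose that $k$ is even or $n>k^k$. Then the
permutation formulation is stronger than the traditional formulation. It is
stronger than the matching formulation if $n=4$, and incomparable with it if
$n\ge6$.
\end{theorem}

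\begin{remark}
Within each part, the solutions $y$ from Lemma~\ref{lem:lift} are convex
combinations of single round robin schedules. The gap therefore remains after
adding all inequalities that are valid for one part on its own, including those
of \cite[Section~4]{DHLS}.
\end{remark}

\section{The complexity of the permutation bound}
\label{sec:complexity}

Theorem~\ref{th:strength} leaves open whether another tractable relaxation comes
closer to $\vper$. We now rule this out. In Section~\ref{sec:gadget}, we
construct a directed graph whose Eulerian sets behave like a choice from a given
set of labels. In Section~\ref{sec:reduction}, we use it in a reduction from
Label Cover.

\subsection{Encoding labels by Eulerian sets}
\label{sec:gadget}

Let $\Lambda$ be a finite set of labels, one of which is called $0$. Let $\cS$ be
the family of all subsets of $\Lambda\setminus\{0\}$. For each $S\in\cS$, we want
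arcs that report whether the chosen label lies in $S$. The graph below has many
unintended Eulerian sets, but on average each of them reports like a random
label.

\begin{lemma}
\label{lem:gadget}
For every $\eta>0$, there is a loopless directed graph $H$ with arc sets $A_S$,
$S\in\cS$, all of the same size $L\ge1$, such that:
\begin{enumerate}
\item[(i)] for each $\lambda\in\Lambda$, some Eulerian set contains every $A_S$
with $\lambda\in S$ and is disjoint from every $A_S$ with $\lambda\notin S$;
\item[(ii)] for each Eulerian set $C$, there is a probability distribution $\mu$
on $\Lambda$ with
\[
\Bigl|\frac{|C\cap A_S|}{L}-\mu(S)\Bigr|\le\eta
\qquad\text{for all } S\in\cS .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=|\cS|$. Choose an integer $K\ge2$ such that $L=(K-1)^d$ and $Q=(K+1)^d$
satisfy $L/Q\ge1-\eta$. The nodes of $H$ are points of $\mathbb Z^{\cS}$. Let
$\varepsilon_S$ be the unit vectors, and put
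$\zeta_\lambda=\sum_{S\ni\lambda}\varepsilon_S$ for $\lambda\ne0$. The graph has
\begin{itemize}
\item an \emph{$S$-arc} from $\xi$ to $\xi+\varepsilon_S$, for each $S\in\cS$ and
$\xi\in\{0,\dots,K\}^{\cS}$, and
\item a \emph{$\lambda$-arc} from $\xi+\zeta_\lambda$ to $\xi$, for each
$\lambda\ne0$ and $\xi\in\{0,\dots,K-1\}^{\cS}$.
\end{itemize}
Of the $Q$ many $S$-arcs, let $A_S$ consist of the $L$ arcs whose tail lies in
$\{1,\dots,K-1\}^{\cS}$.

To prove (i), take the empty set if $\lambda=0$. Otherwise, let $S_1,\dots,S_t$
be the sets that contain $\lambda$. From each $\xi\in\{0,\dots,K-1\}^{\cS}$,
follow an $S_1$-arc, an $S_2$-arc, and so on, and return to $\xi$ by the
$\lambda$-arc. The $S_h$-arc of this cycle has tail $\xi+o_h$, where
$o_h=\varepsilon_{S_1}+\dots+\varepsilon_{S_{h-1}}\in\{0,1\}^{\cS}$, so it is
present in $H$. Each arc of the cycle determines $\xi$. Hence the cycles are
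arc-disjoint, and their union is Eulerian. It contains no $S$-arc with
$\lambda\notin S$. An arc of $A_{S_h}$ with tail $\xi'$ lies on the cycle that
starts at $\xi'-o_h\in\{0,\dots,K-1\}^{\cS}$.

To prove (ii), let $\nu_S$ and $\nu_\lambda$ count the $S$-arcs and the
$\lambda$-arcs in $C$. Since $C$ is Eulerian, the vectors ``head minus tail'' of
its arcs sum to zero. Coordinate $S$ of this identity reads
\[
\nu_S=\sum_{\lambda\in S}\nu_\lambda .
\]
Put $\mu(\lambda)=\nu_\lambda/Q$ for $\lambda\ne0$. The identity for
$S=\Lambda\setminus\{0\}$ shows that these numbers sum to at most $1$, and we
give the remaining mass to $0$. Then $\mu(S)=\nu_S/Q$ is the fraction of all
$S$-arcs that lie in $C$. This is a convex combination of $|C\cap A_S|/L$, with
weight $L/Q\ge1-\eta$, and a number in $[0,1]$. The inequality follows.
\end{proof}

\subsection{A reduction from Label Cover}
\label{sec:reduction}

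An instance of \emph{Label Cover} with label sets $\Lambda$ and $\Sigma$ is a
bipartite graph $(U,V,E)$, in which all nodes of $V$ have the same positive
degree, with a map $\varphi_{uv}\colon\Lambda\to\Sigma$ for each edge $uv$. A
labeling $\lambda\colon U\to\Lambda$, $\kappa\colon V\to\Sigma$ \emph{satisfies}
$uv$ if $\varphi_{uv}(\lambda(u))=\kappa(v)$. We use the following standard
consequence of the PCP theorem and parallel repetition; see~\cite{Feige} for the
regularity.

\begin{theorem}[Arora et al.~\cite{ALMSS}, Raz~\cite{Raz}]
\label{th:lc}
For every $\eta>0$, there are finite sets $\Lambda$ and $\Sigma$ for which it is
NP-hard to distinguish instances in which some labeling satisfies all edges from
instances in which every labeling satisfies at most $\eta|E|$ edges.
\end{theorem}

Fix $k\ge2$ and $\eta\in(0,1)$. Take $\Lambda$ and $\Sigma$ from
Theorem~\ref{th:lc} and $H$ from Lemma~\ref{lem:gadget}, and number the arcs of
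each $A_S$ by $[L]$. All of these objects have constant size. Given a Label Cover
instance, we construct a digraph system.

Let $B$ be the set of vectors in $\{\pm1\}^k$ with exactly $\kup$ entries $+1$. A
\emph{test} is a tuple $\tau=(v,u_1,\dots,u_k,h)$, where $v\in V$, the $u_\ell$
are neighbors of $v$ (not necessarily distinct), and $h\colon\Sigma\to B$ is any
map. In part $\ell$, the test translates a label $\lambda$ of $u_\ell$ into the
venue
\[
\psi_{\tau,\ell}(\lambda)=h\bigl(\varphi_{u_\ell v}(\lambda)\bigr)_\ell .
\]
We put
$S(\tau,\ell)=\{\lambda\in\Lambda:\psi_{\tau,\ell}(\lambda)\ne\psi_{\tau,\ell}(0)\}$,
which belongs to $\cS$.

Let $H^*$ be the disjoint union of copies $H_u$ of $H$, for $u\in U$. Let $A^*$
be its arc set, and let $L_0=\lceil(|A^*|+1)/\eta\rceil$. Define
\[
J_0=\bigl\{(\tau,t_0,t_1,\dots,t_k):\ \tau\text{ a test},\ t_0\in[L_0],\
t_1,\dots,t_k\in[L]\bigr\}.
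\]
In part $\ell$, such an opponent $j$ has sign
$\sigma_{j,\ell}=\psi_{\tau,\ell}(0)$, and it \emph{reads} arc number $t_\ell$ of
$A_{S(\tau,\ell)}$ in the copy $H_{u_\ell}$. To obtain $D_\ell$, replace each arc
$\alpha$ of $H^*$ by a directed path with new inner nodes. The first arc of this
path keeps the name $\alpha$, and its other arcs are the opponents that read
$\alpha$ in part $\ell$. Thus every $D_\ell$ has arc set $J=J_0\cup A^*$, to
which we add one isolated arc if this is needed to make $|J|$ odd. The
construction takes polynomial time, and the index $t_0$ ensures that
$|J_0|\ge(1-\eta)|J|$.

An Eulerian set of $D_\ell$ contains each of these paths entirely or not at all.
So a configuration amounts to an Eulerian set $C_{u,\ell}$ of $H$ for each
$u\in U$ and $\ell\in[k]$. The $\ell$-th entry of $w_j$ differs from
$\psi_{\tau,\ell}(0)$ exactly when the arc read by $j$ lies in $C_{u_\ell,\ell}$.

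\begin{lemma}
\label{lem:yes}
If some labeling satisfies all edges, then $\vip=0$.
\end{lemma}

\begin{proof}
Let $(\lambda,\kappa)$ be such a labeling. For all $u$ and $\ell$, let
$C_{u,\ell}$ be the set that Lemma~\ref{lem:gadget}(i) provides for $\lambda(u)$.
For an opponent $j\in J_0$ with test $\tau$, the $\ell$-th entry of $w_j$ is then
$\psi_{\tau,\ell}(\lambda(u_\ell))=h(\kappa(v))_\ell$. Hence
$w_j=h(\kappa(v))\in B$ is balanced, and Lemma~\ref{lem:euler} applies.
\end{proof}

\begin{lemma}
\label{lem:no}
If every labeling satisfies at most $\eta|E|$ edges, then
$\vper\ge(\gamma_k-k^2\eta)\,g$.
\end{lemma}

\begin{proof}
Fix a configuration, and let $\bar\beta$ be the average of $\beta(w_j)$ over
$j\in J_0$. Let $\mu_{u,\ell}$ be the distribution that
Lemma~\ref{lem:gadget}(ii) provides for $C_{u,\ell}$. Draw labels
$\lambda_\ell(u)$ from $\mu_{u,\ell}$, independently for all $u$ and $\ell$. For
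a test $\tau$, put
\[
w'_\tau=\bigl(\psi_{\tau,\ell}(\lambda_\ell(u_\ell))\bigr)_{\ell\in[k]} .
\]

We first compare $w_j$ with $w'_\tau$. Fix $\tau$, and choose $j$ uniformly among
the opponents with this test. Since $t_1,\dots,t_k$ are independent, so are the
entries of $w_j$. With $S=S(\tau,\ell)$, the $\ell$-th entry differs from
$\psi_{\tau,\ell}(0)$ with probability $|C_{u_\ell,\ell}\cap A_S|/L$. The entries
of $w'_\tau$ are also independent, and the corresponding probability is
$\mu_{u_\ell,\ell}(S)$. We can therefore couple the two vectors so that they
differ in at most $k\eta$ entries in expectation. Changing one entry changes
$\beta$ by at most $1$. All tests have equally many opponents, so
\begin{equation}
\label{eq:couple}
\bar\beta\ge\E\,\beta(w'_\tau)-k\eta,
\end{equation}
where the expectation is over the labels and a uniformly random test.

Next, fix the labels. In a uniformly random test, $v$ is uniform, the $u_\ell$
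are independent uniform neighbors of $v$, and $h$ is uniform and independent of
these nodes. Put $\kappa_\ell=\varphi_{u_\ell v}(\lambda_\ell(u_\ell))$. We claim
that $\Pr[\kappa_\ell=\kappa_{\ell'}]\le\eta$ for $\ell\ne\ell'$. Indeed, label
$U$ by $\lambda_\ell$, and label each $v\in V$ by
$\varphi_{u'v}(\lambda_{\ell'}(u'))$ for a uniformly random neighbor $u'$. The
expected fraction of satisfied edges equals
$\Pr[\kappa_\ell=\kappa_{\ell'}]$, and it is at most $\eta$ by assumption.

Thus, with probability at least $1-\binom k2\eta$, the nodes $v,u_1,\dots,u_k$
give pairwise distinct $\kappa_1,\dots,\kappa_k$. For any such nodes, the vectors
$h(\kappa_1),\dots,h(\kappa_k)$ are independent and uniform in $B$. Then
$w'_\tau=(h(\kappa_\ell)_\ell)_{\ell\in[k]}$ has the distribution of $W$.
Averaging over the labels and using \eqref{eq:couple} and $\gamma_k\le\frac12$,
we obtain
\[
\frac{\bar\beta}{k}
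\ge\Bigl(1-\binom k2\eta\Bigr)\gamma_k-\eta
\ge\gamma_k-\Bigl(\frac{k(k-1)}4+1\Bigr)\eta .
\]

Finally, apply this to an optimal configuration. We have $g=\frac n2k|J|$ and
$\bar\beta\le k$, so Lemma~\ref{lem:euler} yields
\[
\frac{\vper}{g}
=\frac{|J_0|}{|J|}\cdot\frac{\bar\beta}{k}
\ge\frac{\bar\beta}{k}-\eta
\ge\gamma_k-\Bigl(\frac{k(k-1)}4+2\Bigr)\eta
\ge\gamma_k-k^2\eta . \qedhere
\]
\end{proof}

We can now state the exact threshold.

\begin{theorem}
\label{th:hard}
Fix $k\ge2$.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,\gamma_k)$, it is NP-hard to distinguish
instances with $\vper=\vip=0$ from instances with
$\vper\ge(\gamma_k-\delta)g$, even if $\Delta=1$ and all costs lie in
$\{0,1,k(n-1)\}$.
\item[(b)] Deciding whether $\vper=0$ is NP-hard, even if all costs lie in
$\{0,1\}$.
\item[(c)] Assume $\mathrm P\ne\mathrm{NP}$, and let $\gamma\ge0$. There is a
polynomial-time algorithm that computes, for every instance, a number
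$\mathrm{LB}$ with
\[
\vper-\gamma\Delta g\ \le\ \mathrm{LB}\ \le\ \vip
\]
if and only if $\gamma\ge\gamma_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{th:lc} and Lemmata~\ref{lem:yes}
and~\ref{lem:no}, with $\eta=\delta/k^2$. For (b), replace the cost $k(n-1)$ by
$1$; this does not change which solutions have cost zero. For (c), if
$\gamma\ge\gamma_k$, then $\mathrm{LB}=\vtra$ works by Lemma~\ref{lem:upper}. If
$\gamma<\gamma_k$, apply (a) with $\delta=(\gamma_k-\gamma)/2$. Instances of the
first kind have $\mathrm{LB}\le0$, and instances of the second kind have
$\mathrm{LB}\ge\delta g>0$, so the algorithm would distinguish them.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:lift}, the hardness already lies in
Problem~\ref{prob:single}. In particular, in a phased double round robin it is
NP-hard to find the cheapest schedule for one team, even if all other teams are
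ignored.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

In phased tournaments with home and away games, the matching and the permutation
formulation detect different obstructions. The former sees odd sets of teams
within a round, and the latter sees conflicts between the venues of different
parts. We have shown that the second kind of information is worth up to
$\gamma_k\Delta$ per game, and that no efficient lower bound reduces this
worst-case constant unless $\mathrm P=\mathrm{NP}$.

These are worst-case results, and the instances of
Section~\ref{sec:complexity} are very large. For $k=2$, the pricing problem can
be solved by trying all $2^{n-1}$ venue patterns of the first part and solving
two assignment problems for each. It would therefore be interesting to test, on
leagues of realistic size, a model that contains both matching and permutation
variables. A theoretical question that remains is to determine the largest gap
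between the bounds for a given number of teams, in particular when $k$ is large
compared with $n$.

\end{document}
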